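# Elimination Is Exponentially Suboptimal on Random Mixed Stochastic/Deterministic Bayesian Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Bartels and Bilmes showed that vertex elimination can miss the best triangulation of a Bayesian network with deterministic variables. We prove that this failure is typical and that its cost is exponential. Take a uniformly random labeled acyclic graph on $n$ vertices with in-degree at most a fixed $k\ge2$. Make each non-root variable deterministic with a fixed probability $0<p<1$, and draw bounded cardinalities subject to a mild condition. With probability tending to one, every elimination order gives a state space at least $e^{cn}$ times the optimum, for a constant $c>0$. This remains true if $cn$ arbitrary edges may be added first, and if a limited fraction of the variables is observed. The exponential order is the largest possible, and without observed variables neither $k\ge2$ nor $p>0$ can be dropped. The constant we obtain is very small.

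## 1 INTRODUCTION

A deterministic variable need not be enumerated in a clique that also holds its parents. Enlarging a clique can therefore make it cheaper. Bartels and Bilmes [2, 3] measure this effect as follows. We add the convention that an observed variable takes only one value.

**Definition 1.** *A variable $v\in X$ is **determined** in $X$ if it is deterministic and all its parents lie in $X$. Otherwise it is **free** in $X$. The state space $S(X)$ is the product of the cardinalities $|v|$ of the unobserved free variables of $X$. The state space $S(T)$ of a triangulation is the sum of $S(X)$ over its maximal cliques, and $S_{\rm opt}$ is the minimum over all triangulations.*

When all variables are stochastic, some elimination order attains $S_{\rm opt}$ [2, Theorem 3]. This justifies searching over orders, whether heuristically or exactly [10]. With determinism, [2] gives two kinds of evidence against such a search. One is a five-variable network on which elimination loses a factor proportional to the cardinality of the stochastic variables. The other is an experiment on random 30-variable networks, where the fastest triangulation found was usually not an elimination graph.

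Neither shows what happens on a typical large network. The example is built by hand, and the experiment compares heuristic searches that may have missed good orders. The later work we know of leaves the question open as well. Darwiche [5] obtains large savings from determinism by another mechanism, and evaluates it on random networks experimentally. Linear lower bounds on treewidth are known for random graphs and random Bayesian networks [6, 8], but they do not compare two classes of triangulations.

We prove (Section 3) that on the random model of [2], as the number of variables grows, *all* elimination orders lose an exponential factor. The difficulty is that the optimum is itself exponential, and we know neither its exponent nor that of the best order. We separate the two without computing either, by showing that a bounded local change to a network often creates a saving that elimination cannot use.

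This strategy comes from the strict inequalities of percolation theory, due to Aizenman and Grimmett [1] and to van den Berg and Kesten [4]. Our final iteration is in the spirit of Kesten's pattern theorem [7]. What is new here is the local change and its analysis on junction trees (Section 4).

## 2 BACKGROUND

A **network** $N$ is a directed acyclic graph (DAG) on a set $V$, together with a cardinality and a **kind** for each vertex. The three kinds are deterministic, observed and stochastic, so "stochastic" always means unobserved. The **family** of $v$ consists of $v$ and its parents. The **moral graph** joins any two members of a family. Adjacency refers to this graph, and $\Delta$ denotes its maximum degree.

A **tree decomposition** is a tree whose nodes $t$ carry **bags** $X_t\subseteq V$, such that every family lies in a bag and the bags containing any one vertex form a subtree. A bag contained in a neighboring bag can be contracted into it. When no contraction is possible, at most $|V|$ bags remain, and they are the maximal cliques of a **triangulation**, that is, a chordal supergraph of the moral graph. Every triangulation arises this way. Hence a sum of positive bag costs has the same minimum over tree decompositions as over triangulations.

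**Eliminating** a vertex means joining its remaining neighbors pairwise and then removing it. An **elimination graph** consists of the original edges and all those added while eliminating the vertices in some order. Every minimal triangulation is an elimination graph [9]. The path lemma of Rose, Tarjan and Lueker [11, Lemma 4] gives the following description.

**Theorem 2.** *Fix an elimination order of a graph $H$. Let $K_v$ be the component containing $v$ in the subgraph induced by $v$ and the earlier vertices. Every maximal clique of the elimination graph consists of some vertex $v$ and all vertices outside $K_v$ that have a neighbor in $K_v$.*

**Definition 3.** *Fix integers $k\ge1$ and $M\ge2$, and probabilities $p,q$ with $p+q<1$. The **random network** on $\{1,\dots,n\}$ is drawn in three steps.*

1. *Choose uniformly among the labeled DAGs with in-degree at most $k$.*
2. *Independently make each vertex deterministic with probability $p$, observed with probability $q$, and stochastic otherwise. A root drawn as deterministic is made stochastic.*
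3. *In topological order, draw each cardinality from a law on $\{2,\dots,M\}$ that depends only on the vertex's kind and the multiset of its parents' cardinalities.*

*We require that, for each $\eta$, a deterministic vertex with $k$ parents of cardinality $\eta$ receives cardinality $\eta$ with positive probability.*

Binary networks are the case $M=2$. The generator in [2, Section 5.1], read as sampling labeled DAGs, has $k=4$, $p=0.5$, $q=0.1$ and $M=125$. It specifies ranges for the cardinalities, and any laws with full support on those ranges qualify. To charge observed variables their full cardinality, one can count them as stochastic and take $q=0$.

All parameters stay fixed as $n\to\infty$. We write **w.h.p.** for "with probability tending to one."

## 3 ELIMINATION VERSUS OPTIMAL TRIANGULATION

**Theorem 4.** *In the model of Definition 3, let $k\ge2$, $0<p<1$ and*

$$k\Big(1-\frac{2q}{1-p}\Big)>1. \tag{1}$$

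*There is a constant $c>0$ for which the following holds w.h.p. Every triangulation $T$ obtained by adding at most $cn$ edges to the moral graph, and then eliminating in any order, satisfies*

$$S(T)\ \ge\ e^{cn}\,S_{\rm opt}\ \ge\ S_{\rm opt}^{\,1+c/\ln M}.$$

Condition (1) is automatic when $q=0$. For the parameters of [2] its left side is $2.4$. The theorem covers all minimal triangulations, however they are found. It also implies that the elimination graph test of [2, Algorithm 1] rejects, w.h.p., every triangulation that is less than a factor $e^{cn}$ above optimal.

The order of the gap cannot be increased, because every triangulation has state space at most $nM^n$. If $k=1$, the moral graph is a forest and elimination achieves at most $nM^2$. If $p=q=0$, elimination is optimal. So for $q=0$ and $p<1$, the gap is exponential exactly when $k\ge2$ and $p>0$.

A small example shows where the saving comes from. Let $y\to r\to d$, where $r$ and $d$ are deterministic with no other parents, and $d$ is the only child of $r$. Adding $r$ to a clique that holds $y$ and $d$ costs nothing and removes the factor $|d|$. Elimination, however, brings $r$ into a clique only by eliminating $r$ or one of its neighbors. We measure the value of such additions by placing a charge on them.

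A vertex is **interior** to $X$ if it and all its neighbors lie in $X$. A **relay** is a vertex with exactly one child. A vertex is **constant** if it is observed or, recursively, if it is deterministic and all its parents are constant.

**Definition 5.** *For $A\subseteq V$, let $i_A(X)$ be the number of relays in $A$ that are interior to $X$. Put*

$$S_A(X)=M^{\,i_A(X)}\prod_{\substack{v\text{ free in }X\\ v\text{ not constant}}}|v|,\qquad Z(N,A)=\min\sum_t S_A(X_t),$$

*where the minimum is over tree decompositions. The **gap** of $N$ is*

$$\Gamma(N)=\ln Z(N,V)-\ln Z(N,\emptyset).$$

The function $Z(N,A)$ is nondecreasing in $A$. Its two extremes correspond to the triangulations we wish to compare. All proofs are in the Appendix.

**Lemma 6.** *$Z(N,\emptyset)=S_{\rm opt}$. If $T$ is obtained by adding $f$ edges and then eliminating, then $Z(N,V)\le M^{\Delta+1+f}S(T)$.*

Since $\Delta=o(n)$ w.h.p., Theorem 4 reduces to the next statement.

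**Theorem 7.** *Under the hypotheses of Theorem 4, there is $\delta>0$ such that $\Gamma(N)>\delta n$ w.h.p.*

## 4 SPLITTING A VARIABLE

We begin with the properties of the random network that the argument needs. Fix positive integers $\ell$ and $D$. A **witness** for $v$ is a directed path ending at $v$ such that:

- it has at most $\ell$ arcs, possibly none;
- its first vertex is stochastic and the others are deterministic;
- all its vertices have out-degree at most $D$.

A vertex with a witness is **regular**. Regular vertices are not constant, and all vertices on a witness are regular. Any one vertex lies on witnesses for at most $B=(D+1)^\ell$ vertices. Let $\operatorname{irr}(N)$ count the vertices that are neither regular nor constant.

**Lemma 8.** *Under the hypotheses of Theorem 4:*

1. *For every $\epsilon>0$, $\Delta\le\epsilon n$ w.h.p.*
2. *For every $\epsilon>0$ there are $\ell,D$ such that $\operatorname{irr}(N)\le\epsilon n$ w.h.p.*
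3. *There is $\gamma_0>0$ such that $Z(N,\emptyset)\ge e^{\gamma_0n}$ w.h.p.*

Our local change hands the children of a variable to a new deterministic variable, which is computed through a relay. Put $h=3k-2$.

**Definition 9.** *A **site** is a tuple $(v,y_1,\dots,y_{h-1})$ of distinct non-constant vertices with a common cardinality $\eta$ and out-degrees at most $D$, such that no $y_i$ is a descendant of $v$. The **split** $N'$ of $N$ at this site has three new vertices:*

| vertex | kind | cardinality | parents |
|---|---|---|---|
| $r$ | deterministic | $\eta$ | $y_1,\dots,y_k$ |
| $d$ | deterministic | $\eta$ | $r,\ y_{k+1},\dots,y_{2k-1}$ |
| $s$ | stochastic | a fixed most likely value | $v,\ d,\ y_{2k},\dots,y_{3k-3}$ |

*In addition, each arc $v\to u$ of $N$ is replaced by $d\to u$. A set $A\subseteq V(N)$ **avoids** the site if no vertex of the site belongs to $A$ or is adjacent to a relay in $A$.*

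The split has in-degree at most $k$. It is acyclic, since a cycle would have to lead from $d$ through a child of $v$ to some $y_i$. The new vertices are not constant, so by induction in topological order the constant vertices are the same as before. The vertex $r$ is a relay.

The next lemma says that a split saves nothing when $r$ is charged, and that its adverse effects are bounded.

**Lemma 10.** *Let $N'$ be the split of $N$ at a site.*

1. *If $A$ avoids the site, then $Z(N',A\cup\{r\})\ge Z(N,A)$.*
2. *For a constant $C=C(k,M,\ell,D)$,*

$$\ln Z(N',\emptyset)\ge\ln Z(N,\emptyset)-C,\qquad \Gamma(N')\le\Gamma(N)+C,\qquad \operatorname{irr}(N')\le\operatorname{irr}(N)+C.$$

When $r$ is not charged, a constant fraction of all splits give a saving. This is the main step, and it does not require the network to be random.

**Lemma 11.** *Given $k\ge2$, $M$, $\ell$, $D$ and $\gamma>0$, there are $\sigma\in(0,\frac12]$ and $\zeta,g>0$ such that the following holds for large $n$. Suppose $N$ has $n$ vertices, in-degrees at most $k$, cardinalities in $\{2,\dots,M\}$, and*

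$$Z(N,\emptyset)\ge e^{\gamma n},\qquad \operatorname{irr}(N)\le\frac{\gamma n}{5\ln M}.$$

*Then for every $A$ with $|A|\le2\sigma n$, at least $\zeta n^h$ sites are avoided by $A$ and satisfy $Z(N',A)\le e^{-g}Z(N,A)$.*

At each of these sites, charging the single relay $r$ raises $\ln Z$ by at least $g$. A network with a small gap cannot have many such relays, on average over $A$, so it can be produced by a useful split in few ways. Yet every typical network has many useful splits, and they barely increase the gap. We deduce that the probability of a small gap at least doubles whenever three vertices are added and the thresholds are relaxed slightly. This can be repeated linearly many times, so the initial probability must be exponentially small.

## 5 CONCLUSION

For random networks satisfying the hypotheses of Theorem 4, no search over elimination orders comes within a subexponential factor of the optimal state space. Any method that does so by adding edges before elimination needs linearly many of them. The separation of [2] thus holds with the largest possible order of growth, on almost all networks from its own experimental model.

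The proof has limits. Its constant is far too small to say anything about 30 variables. It shows that better triangulations exist, but not that the ancestral edge heuristics of [2] find them. We leave open the true size of the constant, the performance of those heuristics, and the endpoint $p=1$.

## A APPENDIX

Throughout, $L=\ln M$, and $\Lambda_n$ is the number of labeled DAGs on $n$ vertices with in-degree at most $k$.

*Proof of Lemma 6.* Since $S_\emptyset(X)\le S(X)$, we have $Z(N,\emptyset)\le S_{\rm opt}$. Conversely, let $O$ be the set of constant vertices and add it to every bag of a decomposition. Each constant vertex is then observed or determined, so $S(X\cup O)\le S_\emptyset(X)$. This proves equality.

Let $H$ be the moral graph with the $f$ added edges. Take a maximal clique $X$ of $T$, with $v$ as in Theorem 2, so that $X\cap K_v=\{v\}$. An interior vertex $z\ne v$ has an $H$-neighbor in $K_v$. If they are joined by a moral edge, that neighbor lies in $X$ and so equals $v$. Otherwise $z$ is the end outside $K_v$ of an added edge. Thus $i_V(X)\le1+\Delta+f$, and we sum over $X$. □

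**Lemma 12.** *Let $\mu$ be a probability distribution on the nodes of a tree, and let $\epsilon>0$. One can delete at most $1/\epsilon$ nodes so that every remaining component has mass less than $\epsilon$.*

*Proof.* Root the tree. While the remaining mass is at least $\epsilon$, select a lowest node whose remaining subtree has mass at least $\epsilon$, and set that subtree aside. The selected nodes have the required property. □

**Lemma 13.** *For every $\epsilon>0$ there is $\theta>0$ such that w.h.p. the random DAG has these properties:*

- *(a) It has at least $(k-\epsilon)n$ arcs.*
- *(b) Every set of at most $\theta n$ vertices contains the tails of fewer than $\epsilon n$ arcs.*
- *(c) Every partition into parts of size at most $\theta n$ has fewer than $(1+\epsilon)n$ arcs inside parts.*

*Proof.* In a fixed topological order, vertex $i$ has at least $(i/(k+1))^k$ possible parent sets. Hence $\Lambda_n\ge n^{kn}/K^n$, where $K=(e(k+1))^k$.

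Encode a DAG by an array of $kn$ entries, in which each vertex lists its parents and fills its unused slots with itself. The probability of a set of DAGs is at most $K^n$ times the probability that a uniform array encodes one of them. For the failures of (a), (b) and (c), union bounds show that the latter probability is at most, respectively,

$$2^{kn}n^{-\epsilon n},\qquad 2^n2^{kn}\theta^{\epsilon n},\qquad (3/\theta)^n2^{kn}\theta^{(1+\epsilon)n}.$$

For the third bound, first merge parts, keeping sizes at most $\theta n$, until at most $3/\theta$ remain. Each bound is below $(2K)^{-n}$ when $\theta$ is small and $n$ is large. □

Iterating (b) gives a further property:

- *(b′) For all $j$ and $\epsilon>0$ there is $\theta>0$ such that, w.h.p., at most $\epsilon n$ vertices can be reached within $j$ arcs from any set of at most $\theta n$ vertices.*

**Lemma 14.** *There is $K_1=K_1(k)$ with $\Lambda_{n+3}\le K_1n^{3k}\Lambda_n$ for all $n\ge4k$.*

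*Proof.* For each DAG on $n+1$ vertices, fix a topological order and let $F$ be its first $\lceil n/2\rceil$ vertices. At least $n/4$ vertices $z\notin F$ have out-degree at most $8k$.

Take such a $z$, with out-degree $j$. At each child of $z$, replace $z$ by a vertex of $F$ that is not already a parent. There are at least $(n/4)^j$ ways to do this. Deleting $z$ and relabeling in order leaves a DAG on $n$ vertices. The operation can be reversed given the label of $z$, its parent set, and the $j$ new arcs, for which there are at most $(n+1)^{k+1}(kn)^j$ possibilities. Therefore

$$\frac n4\,\Lambda_{n+1}\le(n+1)^{k+1}\Lambda_n\sum_{j=0}^{8k}(4k)^j.$$

Apply this three times. □

*Proof of Lemma 8.* A vertex of out-degree $j$ has at most $k(j+1)$ neighbors, so part 1 follows from Lemma 13(b).

Put $\nu=q/(1-p)$. Fix a small $\epsilon>0$ and choose $\ell$ with $(p+q)^\ell\le\epsilon$. Call a vertex *near* if it has a witness when the out-degree condition is ignored.

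Condition on the DAG. Starting at $v$, reveal kinds one vertex at a time, and queue the unseen parents of each vertex found to be deterministic. If a stochastic vertex appears within $\ell$ steps, then $v$ is near. If the queue empties without one, then $v$ is constant. So a vertex that is neither near nor constant must survive $\ell$ steps without meeting a stochastic vertex. This survival event has probability at most $\epsilon$.

The queue cannot empty while all revealed vertices are deterministic. The probability that the first other kind revealed is "observed" is at most $\sum_{i\ge0}p^iq=\nu$. Hence $v$ is near with probability at least $1-\nu-\epsilon$.

Nearness and survival depend only on the kinds of $v$ and its ancestors within $\ell$ arcs, of which there are boundedly many. By (b′), w.h.p. every vertex has $o(n)$ descendants within $\ell+1$ arcs. The number of surviving vertices and the number of arcs with both ends near therefore have conditional variance $o(n^2)$. By Chebyshev's inequality and (a), w.h.p.:

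- at most $2\epsilon n$ vertices are neither near nor constant;
- at least $(1-2\nu-3\epsilon)(k-\epsilon)n$ arcs have both ends near.

At most $kn/D$ vertices have out-degree above $D$. For large $D$, property (b′) shows that at most $\epsilon n$ vertices can be reached from them within $\ell+1$ arcs. These include every near vertex that is not regular, and all its children. Thus $\operatorname{irr}(N)\le3\epsilon n$, which proves part 2.

The same count shows that the number of arcs with both ends regular is at least

$$\big((1-2\nu-3\epsilon)(k-\epsilon)-k\epsilon\big)n.$$

By (1) we can fix $\epsilon$, and with it $\ell$ and $D$, so that this is at least $(1+2\xi)n$ for some $\xi>0$. Take $\theta$ from (c), applied with $\xi$. Using (b), choose $\tau>0$ so that every set of at most $\tau n/\theta$ vertices meets at most $\xi n$ arcs.

Suppose some decomposition has at most $\tau n$ regular vertices in each bag. Let every vertex put mass $1/n$ on one bag containing it, and apply Lemma 12 with $\theta$. The deleted bags hold at most $\tau n/\theta$ regular vertices. Group the other regular vertices by the component of the tree in which they occur, and make all remaining vertices singletons. The parts have size at most $\theta n$ and contain at least $(1+\xi)n$ arcs, contrary to (c).

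So every decomposition has a bag $X$ with more than $\tau n$ regular vertices. From each of them, follow a witness backward until a vertex free in $X$ is reached. This produces at least $\tau n/B$ distinct free vertices that are not constant. Hence $Z(N,\emptyset)\ge2^{\tau n/B}$. □

*Proof of Lemma 10.* (1) Take a decomposition of $N'$. In each bag $X'$, delete $r$ and $s$ and rename $d$ as $v$, obtaining a bag $X$. Since $v$ and $d$ are both parents of $s$, their subtrees meet, and the result is a decomposition of $N$. We show that $S_A(X)\le S_{A\cup\{r\}}(X')$.

Because $A$ avoids the site, it contains the same relays in both networks. They have the same neighborhoods, and are interior to $X$ exactly when they are interior to $X'$. A vertex other than $v$ that is free in $X$ is also free in $X'$.

It remains to account for the factor $\eta$ when $v$ is free in $X$. If $v\in X'$, then $v$ is free there too. Otherwise $d\in X'$, and there are three cases.

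- If $d$ is free in $X'$, it contributes $\eta$.
- If $d$ is determined and $r$ is free, then $r$ contributes $\eta$.
- If both are determined, then both families lie in $X'$. So $r$ is interior, and its charge contributes $M\ge\eta$.

(2) Part 1 with $A=\emptyset$ gives $M\,Z(N',\emptyset)\ge Z(N',\{r\})\ge Z(N,\emptyset)$.

Next, take a decomposition attaining $Z(N,V)$, and add the site and the three new vertices to every bag. This gives a decomposition of $N'$ in which determined vertices stay determined. Each of the $h+3$ added vertices has at most $k(D+2)$ neighbors in $N'$. Any newly charged relay is an added vertex or one of these neighbors. Hence

$$Z(N',V(N'))\le M^{(h+3)(k(D+2)+2)}Z(N,V).$$

Together the two inequalities bound $\Gamma(N')-\Gamma(N)$.

Finally, a witness disjoint from the site is still a witness in $N'$. Hence $\operatorname{irr}(N')\le\operatorname{irr}(N)+hB+3$. □

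*Proof of Lemma 11.* Put $\kappa=\gamma/(5L)$. Since $Z(N,\emptyset)\le M^n$, we may assume $\kappa\le1/5$. Define

$$\kappa_0=\kappa,\qquad \kappa_{i+1}=\frac{\kappa_i^{\,h}}{32M^{h+2}},\qquad \rho=\frac{\kappa}{2(\ell+1)B},\qquad \sigma=\frac{\rho}{2(2k+1)}.$$

Take a decomposition with at most $n$ bags that attains $Z=Z(N,A)$. Give each node its share of the cost, $\mu(t)=S_A(X_t)/Z$. For a vertex $v$, let $J_v$ be the subtree of bags containing it, and let $\operatorname{det}(v)$ be the mass of the bags in which it is determined.

*Step 1: many vertices are often present and seldom determined.* The entropy of $\mu$ is at most $\ln n$, so

$$\sum_t\mu(t)\ln S_A(X_t)\ge\ln Z-\ln n\ge\gamma n-\ln n.$$

On the other hand, $\ln S_A(X)/L$ is at most the number of regular vertices in $X$, plus $\operatorname{irr}(N)$, plus $|A|$. The last two terms are each at most $\kappa n$. For large $n$ it follows that

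$$\sum_{v\text{ regular}}\mu(J_v)\ge2\kappa n.$$

Thus at least $\kappa n$ regular vertices have $\mu(J_v)\ge\kappa$.

For each of them, list a witness backward as $v=v_0,v_1,\dots$, and take the first $i$ with $\operatorname{det}(v_i)<\kappa_{i+1}$. Such an $i\le\ell$ exists because the list ends at a stochastic vertex. We have $\mu(J_{v_i})\ge\kappa_i$. For $i=0$ this is the choice of $v$, and for $i>0$ it holds because $v_i$ is present wherever its child $v_{i-1}$ is determined.

Each vertex is reached at most $B$ times. So for one value of $i$, writing $\lambda=\kappa_i$ and $\epsilon=\kappa_{i+1}$, at least $2\rho n$ regular vertices satisfy

$$\mu(J_v)\ge\lambda,\qquad \operatorname{det}(v)<\epsilon. \tag{2}$$

Discard those that lie in $A$ or are adjacent to a relay in $A$. A relay has at most $2k$ neighbors, so at least $\rho n$ vertices remain.

*Step 2: many of them share a bag close to their families.* Let $Q$ be the set of nodes given by Lemma 12 for $\mu$ and $\epsilon$. For each remaining $v$, the subtree $J_v$ meets $Q$, because $\lambda>\epsilon$. Fix a node $t_v$ whose bag contains the family of $v$, and call a node of $Q\cap J_v$ nearest to $t_v$ the *anchor* of $v$.

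Let $P_v$ be the path from $t_v$ to the anchor, with the anchor omitted. This path may be empty. It lies in $J_v$ and misses $Q$, so $\mu(P_v)<\epsilon$. By pigeonhole, there is a set $U$ of at least $\epsilon\rho n/M$ remaining vertices with the same anchor $t_0$ and the same cardinality $\eta$.

*Step 3: choosing the sites.* Draw $h$ vertices independently and uniformly from $U$. Let $R$ be the set of nodes whose bags contain all of them. It is a subtree containing $t_0$. By Jensen's inequality and (2),

$$\mathbb E\,\mu(R)=\sum_t\mu(t)\Big(\frac{|X_t\cap U|}{|U|}\Big)^h\ge\lambda^h.$$

So $\mu(R)\ge\lambda^h/2$ with probability at least $\lambda^h/2$. A repeated vertex occurs with probability $O(1/n)$.

Among the tuples of distinct vertices with $\mu(R)\ge\lambda^h/2$, symmetry shows that a fraction $1/h$ have their first entry latest in a fixed topological order. These tuples are sites, and $A$ avoids them. For large $n$ their number is at least $\lambda^h|U|^h/(4h)\ge\zeta n^h$, where

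$$\zeta=\frac1{4h}\Big(\frac{\kappa_\ell\,\kappa_{\ell+1}\,\rho}{M}\Big)^h.$$

*Step 4: a cheaper decomposition of the split.* Fix one of these sites, $(v,y_1,\dots,y_{h-1})$. Make the following changes in order.

1. Replace $v$ by $d$ in every bag.
2. Add $v$ and all the $y_i$ to the bags on $P_v$.
3. Add $r$ to the bags on $R\cup P_v$.
4. Attach to $t_v$ a new leaf holding $r,d,s$, all the $y_i$, and the family of $v$.

The leaf covers the families of $v,r,d$ and $s$. Every other family is covered where it was before.

Among the old nodes, $v$ now occupies $P_v$, $d$ occupies $J_v$, $r$ occupies $R\cup P_v$, and $y_i$ occupies $J_{y_i}\cup P_v$. Since $t_0\in R\subseteq J_{y_i}$, each of these sets is empty or is a subtree containing $t_v$. The parents of $v$ also occur at $t_v$, and $s$ occurs only in the leaf. We therefore have a decomposition of $N'$.

On the old nodes the charges from $A$ are unchanged, because $A$ avoids the site. Every determined vertex other than $v$ stays determined. The cost of an old node changes as follows.

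- On $P_v$, it is multiplied by at most $M^{h+2}$. These nodes have mass less than $\epsilon$.
- Off $P_v$, where $v$ was determined, it is multiplied by at most $M$. These nodes have mass less than $\epsilon$.
- On the rest of $R$, the free vertex $v$ is replaced by the determined vertices $r$ and $d$. The cost is divided by $\eta\ge2$. These nodes have mass at least $\lambda^h/2-2\epsilon$.
- Elsewhere the cost is unchanged, since either $v$ was absent or a free $v$ is replaced by a free $d$.

The new leaf has bounded size, so it costs at most $\epsilon Z$ for large $n$. Summing,

$$\frac{Z(N',A)}{Z}\le1+\epsilon M^{h+2}+\epsilon M-\frac12\Big(\frac{\lambda^h}2-2\epsilon\Big)+\epsilon\le1-\frac{\lambda^h}4+4\epsilon M^{h+2}=1-\frac{\lambda^h}8.$$

The lemma follows with $g=\kappa_\ell^{\,h}/8$. □

*Proof of Theorem 7.* Take $\gamma_0$ from Lemma 8(3), and put $\gamma=\gamma_0/4$ and $\kappa=\gamma/(5L)$. By Lemma 8(2), choose $\ell,D$ so that $\operatorname{irr}(N)\le\kappa n/2$ w.h.p. These choices fix $C,\sigma,\zeta,g$ in Lemmas 10 and 11. We choose $\delta$ last.

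For $0\le j\le\lfloor\delta n\rfloor$, put $n_j=n+3j$. Let $\mathcal B_j$ be the set of networks on $\{1,\dots,n_j\}$, with in-degrees at most $k$ and cardinalities in $\{2,\dots,M\}$, that satisfy

$$\ln Z(N,\emptyset)\ge\gamma_0n-Cj,\qquad \operatorname{irr}(N)\le\frac{\kappa n}2+Cj,\qquad \Gamma(N)\le\delta n+Cj.$$

Let $\beta_j$ be the probability of $\mathcal B_j$ for the random network on $n_j$ vertices. It suffices to show that $\beta_0\to0$.

For small $\delta$ we have $n_j\le2n$, and every member of $\mathcal B_j$ satisfies the hypotheses of Lemma 11 with $n_j$ in place of $n$. By Lemma 10(2), for $j<\lfloor\delta n\rfloor$ every split of a member of $\mathcal B_j$ lies in $\mathcal B_{j+1}$, however it is labeled.

*Weights.* Let $w(N)$ be the probability of the kinds and cardinalities of $N$ given its DAG. Then $\sum_{N\in\mathcal B_j}w(N)=\Lambda_{n_j}\beta_j$. A split preserves each old vertex's kind, cardinality and multiset of parent cardinalities. By the requirement in Definition 3, the three new vertices contribute a factor bounded below. So $w(N')\ge b\,w(N)$ for a constant $b>0$.

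*Influences.* For a network $N'$ on a set $V'$ of $m$ vertices and for $x\in[0,1]$, define

$$I_x(N')=\sum_{z\in V'}\ \sum_{A\subseteq V'\setminus\{z\}}x^{|A|}(1-x)^{m-1-|A|}\ln\frac{Z(N',A\cup\{z\})}{Z(N',A)}.$$

All terms are nonnegative. If $A$ contains each vertex independently with probability $x$, then $I_x(N')$ is the derivative of the polynomial $\mathbb E\ln Z(N',A)$. This is Russo's formula [12]. Hence $\int_0^1I_x(N')\,dx=\Gamma(N')$, and Lemma 14 gives

$$\int_0^\sigma\sum_{N'\in\mathcal B_{j+1}}w(N')I_x(N')\,dx\ \le\ (C+1)\delta n\cdot K_1n_j^{3k}\Lambda_{n_j}\beta_{j+1}. \tag{3}$$

*Counting splits.* Fix $x\le\sigma$. We bound the integrand from below by choosing:

- a network $N\in\mathcal B_j$;
- a set $A\subseteq V(N)$ with $|A|\le2\sigma n_j$;
- one of at least $\zeta n_j^h$ sites supplied by Lemma 11;
- distinct labels for $r,d,s$ in $\{1,\dots,n_j+3\}$, in at least $n_j^3$ ways, with the old vertices taking the other labels in their original order.

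Each choice names the term of the integrand indexed by $(N',r,A)$. By Lemmas 10(1) and 11, its logarithm is at least $g$. Since $(1-x)^2\ge1/4$, the term is at least

$$\frac{bg}4\,w(N)\,x^{|A|}(1-x)^{n_j-|A|}.$$

No term is named more than $(D+1)h!$ times. Indeed, $d$ is the only child of $r$, and $s$ is one of at most $D+1$ children of $d$. The site is an ordering of the $h$ other parents of these three vertices. Once it is known, the split can be undone.

By Markov's inequality, the allowed sets $A$ have total probability at least $1/2$. Since $h+3=3k+1$, the integrand in (3) is at least

$$c_1n_j^{3k+1}\Lambda_{n_j}\beta_j,\qquad\text{where}\quad c_1=\frac{bg\zeta}{8(D+1)h!}.$$

Comparing with (3), and using $n_j\ge n$, we obtain

$$\beta_{j+1}\ge\frac{c_1\sigma}{(C+1)K_1\delta}\,\beta_j.$$

None of $c_1,\sigma,C,K_1$ depends on $\delta$, so the factor is at least $2$ when $\delta$ is small. As $\beta_{\lfloor\delta n\rfloor}\le1$, it follows that $\beta_0\le2^{-\lfloor\delta n\rfloor}$ for large $n$. □

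*Proof of Theorem 4.* Take $\delta$ from Theorem 7 and put $c=\delta/(L+2)$. By Lemma 8(1), $L(\Delta+1)\le cn$ w.h.p. On this event and that of Theorem 7, Lemma 6 gives, for every $T$ in the statement,

$$\ln\frac{S(T)}{S_{\rm opt}}\ge\Gamma(N)-L(\Delta+1+cn)\ge\delta n-cn-Lcn=cn.$$

The second inequality of the theorem follows from $S_{\rm opt}\le M^n$. □
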